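# On the sample size needed to locate a trimmed convex core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersecting the convex sets of probability above $1-\alpha$ gives a trimmed version of the convex core of a probability measure on $\mathbb R^d$. It consists of the points of halfspace depth at least $\alpha$, and is nonempty for $\alpha\le 1/(d+1)$. For fixed $\varepsilon$, $\alpha=(1-\varepsilon)/(d+1)$ and every measure, we show that a point of this set can be estimated from $d\,(\ln d)^{O(1)}$ observations, up to a polynomially small fraction of the sample range. Uniform convergence arguments need order $d^2$ observations. If the standardized one-dimensional marginals have polynomially bounded densities, the estimate belongs to the trimmed core itself. For such measures the constant is sharp: depth $(1+\varepsilon)/(d+1)$ requires order $d^2$ observations, even when a point of twice that depth exists. The main tool is an exponential tilting of random subsamples that favours trimmed cores of small volume. It also yields differentially private approximate centerpoints of nearly linear-size data sets in a ball.

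*Key words and phrases.* Centerpoint, convex core, differential privacy, exponential tilting, halfspace depth, isotropic convex body, sample complexity.

## 1. Introduction

For a Borel probability measure (pm) $P$ on $\mathbb R^d$ and $0<\alpha<1$, the *trimmed convex core* is defined by
$$cc_\alpha(P)=\bigcap\,\{B:\ B\text{ a convex Borel set},\ P(B)>1-\alpha\}.$$
If only sets of full measure are intersected, the convex core $cc(P)$ of Csiszár and Matúš [8] results. Hence $cc_\alpha(P)\subseteq cc(P)$. The *depth* of a point is the infimum of $P(H)$ over the closed halfspaces $H$ containing it, and $cc_\alpha(P)$ is the set of points of depth at least $\alpha$, see Lemma 1. By Rado's centerpoint theorem [23], this set is nonempty for $\alpha\le 1/(d+1)$.

### 1.1. Locating the trimmed core

In [9], the convex core governs the existence of information projections and of maximum likelihood (ML) estimates. Two examples there show that a sample can represent it poorly. First, for every sample size, the sample mean may miss the core with positive probability [9, Example 2]. Second, for a continuous pm on the moment curve, any $\lfloor d/2\rfloor$ observations lie in a closed halfspace of probability zero [9, Subsection 8.2]. Thus a halfspace of empirical frequency $1/d$ may be null until the sample size reaches the order $d^2$.

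We ask how many observations are needed to find a point well inside the core. It turns out that nearly the full depth guaranteed by Rado's theorem can be attained long before halfspace frequencies become reliable.

Throughout, $X_1,\dots,X_n$ is an i.i.d. sample from $P$. Estimators may be randomized and do not depend on $P$. The letter $C$ denotes absolute constants, not always the same. The set
$$W=\operatorname{conv}\{X_i-X_j:\ 1\le i,j\le n\}$$
describes the range of the sample in every direction.

**Theorem 1.** *Let $0<\varepsilon<1$, $0<\eta\le1$, $0<\delta\le\frac12$ and*
$$n\ge C\,\varepsilon^{-5}\,d\,\ln^5(n/\delta)\,\ln(2d/\eta).\tag{1}$$
*There exists an estimator $\hat a$ such that for every pm $P$ on $\mathbb R^d$, with probability at least $1-\delta$,*
$$\hat a\in cc_\alpha(P)+\eta W,\qquad \alpha=\frac{1-\varepsilon}{d+1}.$$

The tolerance $\eta$ enters (1) through its logarithm, so a weak assumption removes it. For $M\ge1$, call $P$ *$M$-spread* if it has a finite nonsingular covariance matrix and each nonzero linear function of $X_1$, divided by its standard deviation, has a density bounded by $M$. For instance, any pm with nonsingular covariance $\Sigma$ becomes $M$-spread when convolved with the Gaussian pm $N(0,M^{-2}\Sigma)$.

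**Corollary 1.** *Let $0<\varepsilon<1$, $0<\delta\le\frac12$ and $n\ge C\varepsilon^{-5}d\ln^5(n/\delta)\ln(Mn/\delta)$. There exists an estimator that, for every $M$-spread pm, has depth at least $(1-\varepsilon)/(d+1)$ with probability at least $1-\delta$.*

Above Rado's constant, no such result holds, even if deep points are known to exist.

**Theorem 2.** *Let $0<\varepsilon\le1$, $\varepsilon d\ge500$ and $\frac{1+\varepsilon}{d+1}\le\alpha\le\frac14$. If $n\le \varepsilon d/(20000\,\alpha)$, then to each estimator there exists a $d^5$-spread pm $P$ with $cc_{2\alpha}(P)\ne\emptyset$ such that the estimate belongs to $cc_\alpha(P)$ with probability less than $\frac12$.*

For $\kappa>0$ and $\alpha=\kappa/(d+1)$, let $N_\kappa(d)$ be the least sample size for which some estimator belongs to $cc_\alpha(P)$ with probability at least $\frac23$, whenever $P$ is $d^5$-spread and $cc_{2\alpha}(P)\neq\emptyset$.

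**Corollary 2.**
$$\lim_{d\to\infty}\frac{\ln N_\kappa(d)}{\ln d}=\begin{cases}1,&0<\kappa<1,\\ 2,&\kappa>1.\end{cases}$$
*For $\kappa<1$, this remains true if the condition $cc_{2\alpha}(P)\ne\emptyset$ is dropped.*

*Remark 1.* We do not know whether the tolerance in Theorem 1 can be removed for arbitrary pm's, nor what happens at $\kappa=1$. The exponents in (1) have not been optimized. The estimator involves a distribution on exponentially many subsamples, and no efficient algorithm is claimed.

### 1.2. Structure of the paper

Section 2 collects elementary facts on trimmed cores. In Section 3, a Gaussian pm is attached to each convex body. It is concentrated in the body, and changes little when a small fraction of the volume is cut off.

The main new step is Theorem 3 in Section 4. A subsample is drawn with a bias towards those whose trimmed core has *small* volume. An observation whose removal would reduce that volume noticeably is then almost never retained. Consequently, a Gaussian point in the core of the subsample carries little information about any single observation.

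Section 5 applies this to finite point sets. The result, Theorem 4, is a differentially private approximate centerpoint. Theorem 1 and Corollary 1 are derived from it in Section 6. The examples in Section 7 prove Theorem 2 and complete the proof of Corollary 2.

Appendix A contains the proof of a known geometric estimate. Appendix B states the quoted results, referred to as (B1)–(B5).

### 1.3. Previous results

Halfspace depth was introduced into statistics by Tukey [24], see also Donoho and Gasko [10]. Sampling has long been used to approximate centerpoints, see Clarkson et al. [7]. The relative approximation theorem (B5) gives depth $(1-\varepsilon)/(d+1)$ from order $\varepsilon^{-2}d^2\ln d$ observations, for every pm and without tolerance. We know of no earlier bound of smaller order than $d^2$ at this depth, even for spread pm's.

Recent work has focused on computation. Cherapanamjeri [6] finds in polynomial time a point of depth $\Omega(1/d)$ up to a Euclidean tolerance; see also da Fonseca and Dutta [14]. In [25], Forster decompositions give depth close to $1/(2d+2)$, and the passage from a sample to the population is made by relative approximations. Chen and Cherapanamjeri [5] use Helly's theorem for affine equivariant mean estimation from nearly linear samples, with the error measured in Mahalanobis distance.

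Differential privacy is treated in [12]. Private centerpoints were studied by Beimel et al. [2] and by Kaplan, Sharir and Stemmer [18]. They solve the exact problem on a grid, with more than $d^2$ points. The fact that privacy prevents overfitting is due to Dwork et al. [11], see also [1]; Section 6 uses a version of it for small probabilities. Gaussian noise shaped by a covariance matrix that is stable in Frobenius norm appears in Brown et al. [4]. Our tilted distribution has the form of the exponential mechanism of McSherry and Talwar [22], but it selects a subsample, and its purpose is to suppress influential observations.

Two deep results on isotropic convex bodies are essential here: Klartag's bound on the Poincaré constant [19], and the mean norm estimate of Bizeul and Klartag [3].

## 2. Trimmed convex cores

The closed Euclidean unit ball is denoted by $\mathbb B$.

**Lemma 1.** *The following assertions are equivalent:*

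*(i) $a\notin cc_\alpha(P)$;*

*(ii) $a$ belongs to an open halfspace of probability less than $\alpha$;*

*(iii) the depth of $a$ is less than $\alpha$.*

*In particular, $cc_\alpha(P)$ is closed.*

*Proof.* Suppose a convex Borel set of probability above $1-\alpha$ misses $a$. It contains a compact set of probability above $1-\alpha$, whose convex hull is compact and can be strictly separated from $a$. Thus (i) implies (ii), and the converse follows by taking the complement.

An open halfspace containing $a$ includes a closed one containing $a$. A closed halfspace is a decreasing intersection of open ones. Hence (ii) and (iii) are equivalent. □

*Remark 2.* Let $\Lambda$ be the logarithmic Laplace transform of $P$ and $a\in cc_\alpha(P)$. Then $\Lambda(\vartheta)\ge\langle\vartheta,a\rangle+\ln\alpha$ for all $\vartheta$, so the convex conjugate satisfies $\Lambda^*(a)\le\ln(1/\alpha)$. By [9, Theorem 6], the generalized ML estimate $R^*_a$ in the exponential family based on $P$ exists, and its information divergence from $P$ is at most $\ln(1/\alpha)$.

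The next lemma provides, for each point far from the trimmed core, $d+1$ halfspaces that witness this fact.

**Lemma 2.** *Given $P$, $\alpha$ and $\eta>0$, there exist countably valued Borel mappings $a\mapsto H_l(a)$, $0\le l\le d$, with the following properties. Each $H_l(a)$ is empty or an open halfspace, $P(H_l(a))<\alpha$, and*
$$a+\eta\mathbb B\subseteq H_0(a)\cup\dots\cup H_d(a)\qquad\text{whenever }a\notin cc_\alpha(P)+\eta\mathbb B.$$

*Proof.* For $a$ outside the closed set $cc_\alpha(P)+\eta\mathbb B$, the ball $a+\eta\mathbb B$ is covered by open halfspaces $H$ with $P(H)<\alpha$, by Lemma 1. Helly's theorem, applied to the compact convex sets $(a+\eta\mathbb B)\setminus H$, shows that $d+1$ of these halfspaces suffice. They also cover the balls with centers sufficiently close to $a$. Hence countably many $(d+1)$-tuples serve all such $a$, and we choose the first suitable one. For the remaining $a$, put $H_l(a)=\emptyset$. □

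## 3. Auxiliary results

For a convex body $K\subset\mathbb R^d$, let $b_K$ and $\Sigma_K$ be the mean and covariance matrix of the uniform pm on $K$. The body is *isotropic* if $b_K=0$ and $\Sigma_K=I$. Its gauge is then $\|y\|_K=\inf\{s>0:y\in sK\}$. The Frobenius norm is denoted by $\|\cdot\|_F$, and $Z$ is a standard Gaussian vector.

Given $0<\rho\le1$ and $0<\gamma\le\frac12$, put
$$L=C_1\ln(d/\gamma),\qquad \Delta=c_1\rho^2L^{-4},\qquad G_K=N(b_K,\,L^{-2}\Sigma_K).\tag{2}$$
Here $C_1\ge2$ is a sufficiently large and $0<c_1\le\frac12$ a sufficiently small absolute constant.

**Lemma 3.** *(i) $G_K(K)\ge1-\gamma$ for every convex body $K$.*

*(ii) If $K'\subseteq K$ are convex bodies with $\operatorname{vol}K'\ge(1-\Delta)\operatorname{vol}K$, then*
$$\int f\,dG_K\le e^\rho\int f\,dG_{K'}+\gamma$$
*for every Borel function $f$ with values in $[0,1]$.*

*Proof.* By affine equivariance, $K$ can be assumed isotropic.

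(i) The gauge is 1-Lipschitz by (B2), and $E\|Z\|_K\le C\ln(2d)$ by Lemma 5 in Appendix A. Gaussian concentration (B3) gives $\Pr\{\|Z\|_K>L\}\le\gamma$.

(ii) Let $X$ and $X'$ be uniform on $K$ and $K'$, and write $b=b_{K'}$, $\Sigma=\Sigma_{K'}$. The density of $X'$ with respect to the law of $X$ has variance $\operatorname{vol}K/\operatorname{vol}K'-1\le2\Delta$. By the Cauchy–Schwarz inequality,
$$|Eg(X')-Eg(X)|^2\le2\Delta\operatorname{Var}g(X).$$
Linear functions $g$ give $|b|^2\le2\Delta$. For $g(x)=\langle Ax,x\rangle$ with $A$ symmetric, (B1) gives $\operatorname{Var}g(X)\le C\ln(2d)\|A\|_F^2$. Therefore
$$\|\Sigma+bb^{\mathsf T}-I\|_F^2\le C\Delta\ln(2d).$$
With $v=Lb$, it follows that
$$\zeta:=|v|+\|\Sigma-I\|_F\le CL\sqrt\Delta\le\tfrac14 .$$
In particular, $U=\Sigma^{-1}-I$ satisfies $\|U\|_F\le2\zeta$.

After dilation by $L$, the two Gaussian pm's become $N(0,I)$ and $N(v,\Sigma)$. The logarithm of the density of the first with respect to the second is
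$$\ell(z)=\tfrac12\big(\langle Uz,z\rangle-\operatorname{tr}U\big)-\langle\Sigma^{-1}v,z\rangle+\tfrac12\big(\operatorname{tr}U-\ln\det(I+U)+\langle\Sigma^{-1}v,v\rangle\big).$$
The last term lies between $0$ and $C\zeta^2$, so $E\,\ell(Z)^2\le C\zeta^2$. Apply the moment inequality in (B3) with $p=2+\ln(1/\gamma)$, and then Markov's inequality. With probability at least $1-\gamma$,
$$\ell(Z)\le Cp\,\zeta\le CL^2\sqrt\Delta\le\rho,$$
provided $c_1$ is small enough. This proves (ii). □

**Lemma 4.** *Let $\lambda,\theta\ge0$ and let $u(0),u(1),\ldots\in[0,1]$ satisfy $j\,u(j)\le\lambda\,u(j-1)+\theta$ for $j\ge1$. Then, for all $t>0$ and $j\ge0$,*
$$u(j)\le\exp\big[-t(j-e^t\lambda)\big]+j\theta.$$

*Proof.* This is trivial for $j\le e^t\lambda$. For larger $j$, it follows by induction from $u(j)\le e^{-t}u(j-1)+\theta$. □

## 4. Subsamples tilted by volume

Let $[n]=\{1,\dots,n\}$. Suppose that a convex body $K_R\subset\mathbb R^d$ is assigned to each $R\subseteq[n]$ with $|R|\ge m$. We assume that $K_R\subseteq K_{R'}$ whenever $R\subseteq R'$, and that the ratio of any two of the volumes is at most $e^V$.

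With the notation (2), let $\beta=\Delta^{-1}\ln(1/\gamma)$ and define a pm $\pi$ on these sets by
$$\pi(R)\ \propto\ \rho^{|R|}\,(\operatorname{vol}K_R)^{-\beta},\qquad |R|\ge m.\tag{3}$$
For $\beta=0$, this would retain each index independently with probability $\rho/(1+\rho)$, conditionally on $|R|\ge m$. Thus $\pi$ belongs to the exponential family based on that distribution, with directional statistic $\ln\operatorname{vol}K_R$.

Draw $R$ from $\pi$, and then a point $Y$ from $G_{K_R}$.

**Theorem 3.** *Suppose that*
$$m\le(1-2\rho)\rho n,\qquad \rho^3n\ge4\big(\beta V+\ln(2/\gamma)\big).\tag{4}$$
*Then $\Pr\{Y\notin K_R\}\le\gamma$. Moreover, for each $i\in[n]$ and each measurable function $f$ with values in $[0,1]$,*
$$E\big[1_{\{i\in R\}}\,f(R\setminus\{i\},Y)\big]\le\rho e^\rho\,E\big[1_{\{i\notin R\}}\,f(R,Y)\big]+3\gamma.\tag{5}$$

*Remark 3.* Up to the error $3\gamma$, inequality (5) says that the odds of $i\in R$ are at most $\rho e^\rho$, even when $Y$ and the rest of $R$ are known. This prevents $R$ from concentrating on a small set chosen after seeing $Y$.

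*Proof of Theorem 3.* The first assertion is Lemma 3(i). The left-hand side of (5) equals
$$\sum_{R\ni i}\pi(R)\int f(R\setminus\{i\},y)\,G_{K_R}(dy).$$
We split this sum into three parts.

First consider the sets with $|R|=m$. Let $N$ be binomial with parameters $n$ and $p=\rho/(1+\rho)$. Since $m\le(1-\rho)pn$, Chernoff's inequality and (4) give
$$\Pr\{N\le m\}\le e^{-\rho^2pn/2}\le e^{-\rho^3n/4}\le\tfrac\gamma2\,e^{-\beta V}.$$
These sets therefore have total $\pi$-probability at most
$$e^{\beta V}\,\frac{\Pr\{N=m\}}{\Pr\{N\ge m\}}\le\gamma.$$

For $R\ni i$ with $|R|>m$, write $R'=R\setminus\{i\}$. By (3) and monotonicity,
$$\pi(R)=\rho\,\pi(R')\Big(\frac{\operatorname{vol}K_{R'}}{\operatorname{vol}K_R}\Big)^{\beta}\le\rho\,\pi(R').\tag{6}$$
The second part consists of the sets for which this volume ratio is below $1-\Delta$. For them, $\pi(R)\le e^{-\beta\Delta}\pi(R')=\gamma\,\pi(R')$, so they contribute at most $\gamma$.

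For each remaining set, Lemma 3(ii) and (6) bound the summand by
$$\rho e^\rho\,\pi(R')\int f(R',y)\,G_{K_{R'}}(dy)+\gamma\,\pi(R).$$
Summation gives (5). □

## 5. Stable centerpoints of finite sets

For $\boldsymbol x=(x_1,\dots,x_n)\in\mathbb B^n$, let $P_{\boldsymbol x}$ be the empirical pm. A Markov kernel $\boldsymbol x\mapsto Q_{\boldsymbol x}$ from $\mathbb B^n$ to $\mathbb R^d$ is *$(\varepsilon,\delta)$-differentially private* if
$$Q_{\boldsymbol x}(B)\le e^\varepsilon Q_{\boldsymbol x'}(B)+\delta\tag{7}$$
for all Borel sets $B$ and all $\boldsymbol x,\boldsymbol x'$ that differ in one entry.

**Theorem 4.** *Let $0<\varepsilon<1$, $0<\eta\le1$, $0<\delta\le\frac12$ and*
$$n\ge C\,\varepsilon^{-5}\,d\,\ln^5(n/\delta)\,\ln(2/\eta).\tag{8}$$
*There exists an $(\varepsilon,\delta)$-differentially private kernel such that, with $\alpha=(1-\varepsilon)/(d+1)$,*
$$Q_{\boldsymbol x}\big(cc_\alpha(P_{\boldsymbol x})+\eta\mathbb B\big)\ge1-\delta,\qquad \boldsymbol x\in\mathbb B^n.\tag{9}$$

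*Proof.* Put
$$\rho=\frac\varepsilon{12},\qquad\gamma=\frac{\delta}{5n^3},\qquad k=\Big\lfloor\frac{(1-3\rho)\rho n}{d+1}\Big\rfloor,\qquad m=(d+1)k+1.$$
For $|R|\ge m$, let
$$T_R=\bigcap_{S\subseteq[n],\ |S|\le k}\operatorname{conv}\{x_i:i\in R\setminus S\},\qquad K_R=T_R+\eta\mathbb B.$$
Any $d+1$ of these convex hulls share a data point, so $T_R\neq\emptyset$ by Helly's theorem. The convex bodies $K_R$ increase with $R$. Each contains a ball of radius $\eta$ and lies in $2\mathbb B$, so one can take $V=d\ln(2/\eta)$.

Since $\beta\le C\rho^{-2}\ln^5(n/\delta)$, condition (8) implies (4), as well as
$$3\gamma\le\rho,\qquad \exp\big[-\rho^3n/(d+1)\big]\le\gamma.\tag{10}$$
Let $Q_{\boldsymbol x}$ be the distribution of the point $Y$ of Theorem 3. The sets $\{(\boldsymbol x,y):y\in K_R\}$ are closed, so this distribution depends measurably on $\boldsymbol x$.

*Proof of (7).* Fix $i$. By (3), the conditional distribution $\nu$ of $Y$ given $i\notin R$ does not depend on $x_i$. Inequality (5) with $f=1$ gives $\Pr\{i\in R\}\le2\rho+3\gamma\le3\rho$. Using also $f(R,y)=1_B(y)$, we obtain
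$$(1-3\rho)\,\nu(B)\le Q_{\boldsymbol x}(B)\le(1+2\rho)\,\nu(B)+3\gamma.$$
The same bounds hold after any change of $x_i$. As $(1+2\rho)/(1-3\rho)\le e^{6\rho}\le e^\varepsilon$, this proves (7).

*Proof of (9).* Take the halfspaces of Lemma 2 for $P_{\boldsymbol x}$, and let $S_l(y)=\{i:x_i\in H_l(y)\}$. Then $|S_l(y)|<\alpha n$.

Suppose that $Y\in K_R$ but $Y\notin cc_\alpha(P_{\boldsymbol x})+\eta\mathbb B$. The ball $Y+\eta\mathbb B$ meets $T_R$, hence some $H_l(Y)$ meets $T_R$. This forces
$$|R\cap S_l(Y)|\ge k+1,\tag{11}$$
for otherwise $T_R$ would lie in the convex hull of points outside $H_l(Y)$.

Fix $l$ and put $u(j)=\Pr\{|R\cap S_l(Y)|\ge j\}$. For $j\ge1$, let $f_i(R,y)$ be the indicator of the conditions $i\in S_l(y)$ and $|R\cap S_l(y)|\ge j-1$. Summing (5) over $i$ gives
$$j\,u(j)\le\sum_{i=1}^nE\big[1_{\{i\in R\}}f_i(R\setminus\{i\},Y)\big]\le\rho e^\rho\alpha n\,u(j-1)+3n\gamma.$$
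Since $e^{2\rho}(1-\varepsilon)\le1-4\rho$, we have $k+1-\rho e^{2\rho}\alpha n\ge\rho^2n/(d+1)$. By Lemma 4 with $t=\rho$, and (10),
$$u(k+1)\le\gamma+3n^2\gamma\le4n^2\gamma.$$
Thus the probability that $Y\notin K_R$, or that (11) holds for some $l$, is at most $\gamma+4(d+1)n^2\gamma\le\delta$. □

## 6. Estimates from i.i.d. samples

*Proof of Theorem 1.* Put $t=\varepsilon/5$, $n_0=\lfloor n/5\rfloor$ and $\alpha_0=(1-4t)/(d+1)$.

*Step 1: pm's on the unit ball.* Let $\boldsymbol\xi=(\xi_1,\dots,\xi_{n_0})$ be an i.i.d. sample from a pm $\tilde P$ on $\mathbb B$. By (1), Theorem 4 applies to the sample size $n_0$, with the parameters $t$, $\eta_0=\eta/d$ and $\delta_0=\delta/(8n^3)$. Draw $Y$ from $Q_{\boldsymbol\xi}$. We claim that
$$\Pr\{Y\notin cc_{\alpha_0}(\tilde P)+\eta_0\mathbb B\}\le\delta/2.\tag{12}$$

Take the halfspaces of Lemma 2 for $\tilde P$, $\alpha_0$ and $\eta_0$. By (9), except with probability $\delta_0$, the ball $Y+\eta_0\mathbb B$ contains a point of empirical depth at least $(1-t)/(d+1)$. If the event in (12) occurs as well, that point belongs to some $H_l(Y)$. By Lemma 1, this halfspace then contains at least
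$$j^*=\lceil(1-t)n_0/(d+1)\rceil$$
observations.

Fix $l$, and let $u(j)$ be the probability that $H_l(Y)$ contains at least $j$ observations. For $j\ge1$, consider the Borel sets
$$B_i=\big\{y:\ \xi_i\in H_l(y),\ \ |\{h\ne i:\xi_h\in H_l(y)\}|\ge j-1\big\}.$$
Then $j\,u(j)\le\sum_iE\,Q_{\boldsymbol\xi}(B_i)$. Let $\boldsymbol\xi^{(i)}$ be the sample with $\xi_i$ replaced by an independent copy. By (7),
$$Q_{\boldsymbol\xi}(B_i)\le e^tQ_{\boldsymbol\xi^{(i)}}(B_i)+\delta_0 .$$
The observation $\xi_i$ is independent of the pair formed by $\boldsymbol\xi^{(i)}$ and a point drawn from $Q_{\boldsymbol\xi^{(i)}}$. Since $\tilde P(H_l(y))<\alpha_0$ for all $y$, it follows that $E\,Q_{\boldsymbol\xi^{(i)}}(B_i)\le\alpha_0\,u(j-1)$. Therefore
$$j\,u(j)\le e^t\alpha_0n_0\,u(j-1)+n_0\delta_0.$$
As $e^{2t}(1-4t)\le1-2t$, Lemma 4 yields
$$u(j^*)\le\exp\big[-t^2n_0/(d+1)\big]+n^2\delta_0.$$
Summing over $l$, adding $\delta_0$ and using (1), we obtain (12).

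*Step 2: reduction to the unit ball.* Let the affine hull of $X_1,\dots,X_{n_0}$ have dimension $r$. Among these points, choose vertices $v_0,\dots,v_r$ of a simplex of largest $r$-dimensional volume. By Cramer's rule, all $n_0$ points belong to
$$F=\Big\{\sum_{j=0}^r s_jv_j:\ \sum_{j=0}^r s_j=1,\ \ |s_j|\le1\Big\}.$$
There are at most $n^{d+1}$ possible sets of indices of the vertices. For each fixed set of indices, the other observations are independent of the region it defines. Hence, by (1),
$$\Pr\{P(F)<1-t\}\le n^{d+1}e^{-t(n_0-d-1)}\le\delta/4.$$

Condition on $X_1,\dots,X_{n_0}$, with $P(F)\ge1-t$. At least $4n_0$ observations remain. By Hoeffding's inequality, at least $n_0$ of them fall in $F$, except with probability $e^{-n_0/2}\le\delta/4$. In the exceptional case, put $\hat a=X_1$. Otherwise, the first $n_0$ of those in $F$ form an i.i.d. sample from $P(\cdot\,|F)$.

Represent the points of $F$ by the vectors $d^{-1/2}(s_1,\dots,s_r,0,\dots,0)\in\mathbb B$, and let $\tilde P$ be the resulting image of $P(\cdot\,|F)$. The affine mapping
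$$\Phi(y)=v_0+\sqrt d\,\sum_{j=1}^ry_j(v_j-v_0)$$
sends $\tilde P$ back to $P(\cdot\,|F)$. Apply Step 1 and put $\hat a=\Phi(Y)$.

With conditional probability at least $1-\delta/2$, there is $y\in cc_{\alpha_0}(\tilde P)$ with $|Y-y|\le\eta/d$. The preimage of a closed halfspace containing $\Phi(y)$ is either $\mathbb R^d$ or a closed halfspace containing $y$. So the depth of $\Phi(y)$ under $P$ is at least $(1-t)\alpha_0\ge(1-\varepsilon)/(d+1)$. Finally, $W$ is convex and symmetric, and $\sqrt d\sum_j|Y_j-y_j|\le\eta$. Hence $\hat a-\Phi(y)\in\eta W$. □

*Proof of Corollary 1.* Let $P$ have mean $b$ and covariance $\Sigma$, and write $|x|_\Sigma=|\Sigma^{-1/2}x|$. Because $P$ is $M$-spread, a translation by $x$ changes the probability of any halfspace by at most $M|x|_\Sigma$. Thus depth is $M$-Lipschitz in this norm.

By Markov's inequality, with probability at least $1-\delta/2$, all observations satisfy $|X_i-b|_\Sigma\le w:=\sqrt{2nd/\delta}$. Then all points of $W$ have norm at most $2w$. Apply Theorem 1 with $\varepsilon/2$, $\delta/2$ and
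$$\eta=\frac{\varepsilon}{4M(d+1)w}.$$
Here $\ln(2d/\eta)\le C\ln(Mn/\delta)$, and the tolerance reduces the depth by at most $\varepsilon/(2d+2)$. □

## 7. Examples

Both examples use a standard Gaussian computation. Let $\vartheta\sim N(0,I)$ in $\mathbb R^r$, and suppose that $N$ independent observations from $N(\vartheta,I)$ are available. The posterior distribution is Gaussian with covariance $I/(N+1)$, and among balls of a given radius it gives most mass to the one centered at its mean. By Chebyshev's inequality for a $\chi^2_r$ variable, every estimator $\hat\vartheta$ therefore satisfies
$$\Pr\Big\{|\hat\vartheta-\vartheta|^2\le\frac r{2(N+1)}\Big\}\le\frac8r.\tag{13}$$

*Example 1.* The pm $N(\vartheta,I)$ on $\mathbb R^d$ is $1$-spread. The point $\vartheta$ has depth $\frac12$, and any point $a$ has depth at most $\exp(-|a-\vartheta|^2/2)$. Suppose $4(n+1)\ln(1/\alpha)\le d$. By (13), for every estimator there is some $\vartheta$ at which depth $\alpha$ is attained with probability at most $8/d$. Hence the sample size in Corollary 1 is optimal up to logarithmic factors, for fixed $\varepsilon$ and $\delta$.

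*Example 2.* This example proves Theorem 2. Put $r=\lfloor\varepsilon d/4\rfloor$ and $q=d-r$, so that $r\ge125$ and $r\ge\varepsilon d/5$. Write points of $\mathbb R^d$ as $x=(x',x'')\in\mathbb R^q\times\mathbb R^r$. Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb R^q$, and $\sigma=1/(2d^3)$.

For $\vartheta\in\mathbb R^r$, define $P_\vartheta$ as follows. Choose the center $(0,\vartheta)$ with probability $4\alpha$, and otherwise one of the centers $(e_j,0)$ uniformly. Then add $(\sigma Z',Z'')$, where $Z'$ and $Z''$ are independent standard Gaussian vectors.

By symmetry of the first component, $(0,\vartheta)$ has depth at least $2\alpha$. Suppose $|\vartheta|\le d$. The marginal in any unit direction has density at most $(\sigma\sqrt{2\pi})^{-1}\le d^3$ and variance at most $1+d^2$. Thus $P_\vartheta$ is $d^5$-spread. We claim that
$$a\in cc_\alpha(P_\vartheta)\quad\text{implies}\quad|a''-\vartheta|\le5.\tag{14}$$

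If $a'_j\ge1/(2d^2)$ for some $j$, then $a$ belongs to the halfspace $\{x'_j\ge1/(2d^2)\}$. By Chebyshev's inequality, the probability of this halfspace is at most
$$\frac1q+\frac1{d^2}\le\frac{1+\varepsilon/3}{d}+\frac1{d^2}<\frac{1+\varepsilon}{d+1}\le\alpha.$$

Suppose next that all $a'_j<1/(2d^2)$ and $|a''-\vartheta|>5$. With $v=(a''-\vartheta)/|a''-\vartheta|$, the affine function
$$\ell(x)=\langle v,x''-\vartheta\rangle-2d\sum_{j=1}^qx'_j-4$$
is nonnegative at $a$. Under each component of $P_\vartheta$, its variance is at most $2$. Its mean is $-4$ under the component centered at $(0,\vartheta)$, and at most $-d$ under the others. Hence
$$P_\vartheta\{\ell\ge0\}\le4\alpha\cdot\frac18+\frac2{d^2}<\alpha.$$
This establishes (14).

Now let $\vartheta\sim N(0,I)$, and reveal to the estimator the component of each observation. Only the $N$ observations from the first component carry information on $\vartheta$. The bound on $n$ gives $EN=4\alpha n\le r/1000$. So, with probability at least $0.9$, we have $N\le r/100$ and consequently $N+1\le r/50$. By (13),
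$$\Pr\{|\hat a''-\vartheta|\le5\}\le0.1+8/r<0.2.$$
Since $\Pr\{|\vartheta|>d\}\le r/d^2<\frac12$, there exists $\vartheta$ with $|\vartheta|\le d$ for which the conditional probability of this event is below $\frac12$. Together with (14), this proves Theorem 2. □

*Proof of Corollary 2.* For $\kappa<1$, combine Corollary 1 and Example 1.

For $\kappa>1$, Theorem 2 with $\varepsilon=\min(\kappa-1,1)$ gives a lower bound of order $d^2$. For the upper bound, apply (B5) with relative error $\frac14$. From order $d^2\ln d$ observations, with probability at least $\frac23$, every point of depth at least $2\alpha$ has empirical depth at least $3\alpha/2$. On the same event, every point of depth below $\alpha$ has empirical depth at most $5\alpha/4$. An empirically deepest point therefore belongs to $cc_\alpha(P)$. □

## Appendix A

The following estimate, and the use of stochastic localization to prove it, are due to Bizeul and Klartag [3]. A proof is included for completeness.

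**Lemma 5.** *For every isotropic convex body $K\subset\mathbb R^d$, $E\|Z\|_K\le C\ln(2d)$.*

*Proof.* Consider the process of (B4), and let $\|\cdot\|$ denote the operator norm. For a unit vector $v$, put $J=\sum_iv_iJ_{i,t}$. By symmetry of third moments, $\sum_i|J_{i,t}v|^2=\|J\|_F^2$. The Cauchy–Schwarz inequality and (B1) give
$$\|J\|_F^2=\int\langle v,x-b_t\rangle\,\langle J(x-b_t),x-b_t\rangle\,\mu_t(dx)\le\big(C\ln(2d)\,\|\Sigma_t\|^3\big)^{1/2}\|J\|_F.$$
Let $\tau$ be the first time at which $\|\Sigma_t-I\|=\frac12$. Up to $\tau$, we thus have $\sum_iJ_{i,t}^2\preceq\omega I$, where $\omega=C\ln(2d)\ge1$.

Let $N_t=\sum_i\int_0^{t\wedge\tau}J_{i,s}\,dB^i_s$. For symmetric matrices, the second derivative of $\operatorname{tr}e^{N}$ in direction $J$ is at most $\operatorname{tr}(e^NJ^2)$. Itô's formula therefore gives
$$E\operatorname{tr}e^{\theta N_t}\le d\,e^{\theta^2\omega t/2},\qquad\theta\in\mathbb R.$$
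If $\tau\le t\le\frac19$, the accumulated drift of $\Sigma$ up to $\tau$ has norm at most $\frac14$, so $\|N_t\|\ge\frac14$. For $t=1/(32\,\omega\ln(8d))$, it follows that
$$\Pr\{\tau\le t\}\le2d\exp\big[-1/(32\,\omega t)\big]=\tfrac14.$$

Put $A_s=\Sigma_s$ for $s\le\tau$ and $A_s=I$ afterwards, and let $U_s=\int_0^sA_r\,dB_r$. Then $U_t=b_{t\wedge\tau}+B_t-B_{t\wedge\tau}$. Since $b_{t\wedge\tau}\in K$,
$$E\|U_t\|_K\le1+\tfrac14\sqrt t\;E\|Z\|_K.$$

On the other hand, $h(s,y)=E\|y+\frac12\sqrt{t-s}\,Z\|_K$ is convex and Lipschitz in $y$. The drift of $h(s,U_s)$ equals $\frac12\operatorname{tr}[(A_s^2-\frac14I)\nabla^2h]$, which is nonnegative. Hence
$$E\|U_t\|_K\ge h(0,0)=\tfrac12\sqrt t\;E\|Z\|_K.$$
The two bounds give $E\|Z\|_K\le4/\sqrt t\le C\ln(2d)$. □

## Appendix B

The following published results were used.

**(B1)** (Klartag [19].) A log-concave pm $\mu$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies
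$$\operatorname{Var}_\mu g\le C\ln(2d)\,\|\Sigma\|\int|\nabla g|^2d\mu$$
for smooth square-integrable $g$.

**(B2)** (Kannan, Lovász and Simonovits [17].) An isotropic convex body contains $\mathbb B$.

**(B3)** (Gaussian concentration and hypercontractivity; for the latter see [16, Chapter 5].) If $g$ is 1-Lipschitz, then $\Pr\{g(Z)\ge Eg(Z)+s\}\le e^{-s^2/2}$ for $s\ge0$. If $g$ is a polynomial of degree at most two and $p\ge2$, then
$$(E|g(Z)|^p)^{1/p}\le(p-1)\,(Eg(Z)^2)^{1/2}.$$

**(B4)** (Eldan's stochastic localization [13], in the form of Lee and Vempala [20].) For a convex body $K$, there exist a standard Brownian motion $B_t$ and an adapted process of log-concave pm's $\mu_t$ on $K$, with $\mu_0$ uniform, whose means $b_t$ and covariances $\Sigma_t$ satisfy
$$db_t=\Sigma_t\,dB_t,\qquad d\Sigma_t=\sum_{i=1}^dJ_{i,t}\,dB^i_t-\Sigma_t^2\,dt.$$
Here $J_{i,t}=\int(x-b_t)_i\,(x-b_t)(x-b_t)^{\mathsf T}\mu_t(dx)$.

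**(B5)** (Li, Long and Srinivasan [21], see also [15].) Let $0<\alpha\le\frac12$, $0<\varepsilon<1$ and $n\ge C\varepsilon^{-2}(d/\alpha)\ln(1/\alpha)$. With probability at least $\frac23$, the empirical frequency of every closed halfspace $H$ differs from $P(H)$ by at most $\varepsilon\max(P(H),\alpha)$.
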